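# Dueling at Every Scale: The Minimax Regret of Online Linear Optimization with Adversarial Logistic Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems trained from human feedback often see only which of two alternatives was preferred, and the tastes behind these answers can change. We study the basic model of this situation. A learner picks two points of a convex subset of the $d$-dimensional unit ball and observes one logistic comparison under an adversarially changing linear utility. We determine the worst-case minimax regret up to universal constants. It is $\Theta(T)$ for $T\le d^2$, and otherwise

$$\Theta\left(d\sqrt{T\cdot\frac{\log(eT/d^2)\,\log(eT)}{\log\big(e+d/\log(eT)\big)}}\right).$$

The upper bound comes from mirror descent with a multiscale entropy and needs no barrier or curvature assumption. A second algorithm runs in polynomial time and is optimal whenever $T$ is polynomial in $d$. In fixed dimension the rate is $\sqrt T\log T$, already on the ball. Consequently, no algorithm can meet the $O(\sqrt{T\log T})$ guarantee previously stated for this problem.

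## 1 Introduction

Pairwise comparisons are the main source of supervision in reinforcement learning from human feedback (RLHF). They are usually modeled by applying a sigmoid to a difference of utilities. If the utility is fixed, the sigmoid can be inverted by repeating a query. If it changes every round, the learner gets one bit per utility, and the average of the sigmoids need not reveal the average of the utilities. This paper measures exactly what that costs.

Our starting point is *Dueling in the Dark* (Anonymous; see also Saha et al., 2024), cited below as DitD. It formulates adversarial logistic dueling bandits (`Logit-DB`). Its main theorem states a regret bound of $O(d\sqrt{\nu T\log T}/H)$ for decision sets that have a $\nu$-self-concordant barrier with Hessian at least $H^2I$.

**Limitations of Existing Guarantees.** The estimator in DitD is biased by the sigmoid. We show that this is an obstacle for every algorithm, so the stated bound fails for long horizons (Rem. 2). DitD also states an $\Omega(d\sqrt{T\log T})$ lower bound but includes no proof of it.

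The best other guarantee we know for this setting is due to Lu et al. (2026). They treat general smooth convex losses and obtain $O(T^{2/3}\log^{1/3}T)$ for fixed problem parameters. Their $\tilde O(\sqrt T)$ bound requires strong convexity and so excludes linear utilities. Kumagai (2017) and Saha (2021) assume a fixed utility, and the unbiased estimator of Chayti et al. (2026) repeats a comparison under one utility. For finitely many arms, Gajane et al. (2015) use a linear link and Saha et al. (2021) study Borda regret. With value feedback, $O(d\sqrt{T\log T})$ is attainable on every compact set (Bubeck et al., 2012).

### 1.1 Contributions

1. **An optimal algorithm.** *Chain-Duel* attains the rate in the abstract on every compact convex decision set (Thm. 1).
2. **A matching performance limit.** The rate is tight in $d$ and $T$ jointly, including all logarithms (Thm. 2, Cor. 3). For long horizons, logistic comparisons are therefore strictly harder than value feedback.
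3. **A polynomial-time algorithm.** *Gauss-Duel* attains the optimal $O(d\sqrt{T\log(eT/d^2)})$ for polynomial horizons. At any horizon it is within $O(\sqrt{\log(eT)/\log(ed)})$ of the minimax rate (Thm. 4).

**Techniques and Their Sources.** Cancelling Taylor terms by randomizing the query length is due to Polyak and Tsybakov (1990); see also Bach and Perchet (2016). *Chain-Duel* also draws on chained information bounds (Gouverneur et al., 2024), nested entropies (Martin et al., 2022), Gaussian localization (Eldan, 2013) and variance bonuses (Auer et al., 2002). *Gauss-Duel* builds on continuous exponential weights (Bubeck and Eldan, 2015) with truncation (Ito et al., 2020).

The lower bound uses hypercube testing (Shamir, 2015) and moment matching (Lepski et al., 1999). It accumulates shrinking phases against one comparator, as Zhang (2026) does for alternating regret.

What is new on both sides is the trade-off between the length of a duel, the polynomial degree needed to undo the sigmoid at that length, and the entropy of the decision set at that length.

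## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_d$ for its unit ball, $\|x\|_A^2=x^\top Ax$, and $A^+$ for the pseudoinverse. The sigmoid is $\sigma(a)=1/(1+e^{-a})$. The letters $c,C$ denote positive universal constants that may change from line to line. $\mathbf E_t$ is expectation given the history before round $t$.

### 2.1 Problem: Adversarial Logistic Dueling Bandits

The learner knows $T$ and a nonempty compact convex set $\mathcal D\subseteq\mathcal B_d$. An adversary fixes $\theta_1,\dots,\theta_T\in\mathcal B_d$. In round $t$ the learner plays $x_t,y_t\in\mathcal D$ and observes $o_t\sim\mathrm{Ber}\big(\sigma(\theta_t^\top(x_t-y_t))\big)$.

**Regret Objective.** We study

$$\mathrm{Reg}_T=\max_{x\in\mathcal D}\mathbf E\sum_{t=1}^T\theta_t^\top\Big(x-\frac{x_t+y_t}{2}\Big).$$

This is the expected utility regret of DitD's Theorem 1, with the normalization used in its proof. Let $\mathcal R(\mathcal D,T)$ be its infimum over learners of its supremum over adversaries, and let $\mathcal R(d,T)=\sup_{\mathcal D}\mathcal R(\mathcal D,T)$.

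For $T\ge d^2$ we abbreviate

$$\tau=\log(eT),\qquad L=\log(eT/d^2),\qquad \Lambda=\log(e+d/\tau),\qquad N=\tau/\Lambda .$$

## 3 Dueling Case: The Optimal Rate for `Logit-DB`

**Algorithm description.** Both algorithms use a subroutine $\mathrm{Probe}_n(X,Y)$. It plays one duel of random length on the segment $[X,Y]$. It returns an estimate of $a=\theta_t^\top(X-Y)$ with magnitude $16n$ and bias at most $4|a/4|^n$. Short duels therefore need a smaller degree $n$.

*Chain-Duel* keeps a distribution on a net of $\mathcal D$ and reveals a sample $X$ in stages: first through a Gaussian channel, then through finer and finer cells. In each round it picks a stage and probes two points that are conditionally independent given that stage. Coarse stages need a high degree but have little entropy, and fine stages are the opposite. Each stage has its own learning rate. The pseudocode is in App. A.1.

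**Theorem 1 (Regret Analysis of *Chain-Duel*).** *For every compact convex $\mathcal D\subseteq\mathcal B_d$ and every $T\ge d^2$, Alg. 2 satisfies $\mathrm{Reg}_T\le Cd\sqrt{TLN}$.*

**Theorem 2 (Regret Lower Bound for `Logit-DB`).** *For all $d\ge1$ and $T\ge d^2$,*

$$\mathcal R(d,T)\ge c\,d\sqrt{TLN}\qquad\text{and}\qquad \mathcal R(\mathcal B_d,T)\ge c\,dN\sqrt T .$$

The proofs are in App. A and App. B.

**Corollary 3 (Minimax Regret).** *$\mathcal R(d,T)=\Theta(d\sqrt{TLN})$ for $T\ge d^2$, and $\mathcal R(d,T)=\Theta(T)$ for $T\le d^2$.*

For the second claim, apply Thm. 2 in a subspace of dimension $\lfloor\sqrt T\rfloor$ and note that $\mathrm{Reg}_T\le2T$.

**Remark 1 (Three Regimes).** For $d\ge2$ the rate specializes as follows.

| Horizon | Order of $\mathcal R(d,T)$ |
|---|---|
| $d^2\le T\le d^k$, with $k$ fixed | $d\sqrt{T\log(eT/d^2)}$ |
| $d^3\le T\le e^{\sqrt d}$ | $d\sqrt T\,\log T/\sqrt{\log d}$ |
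| $T\ge e^d$ | $d\sqrt T\,\log T$ |

In the last regime the ball is a worst-case set. In general our hard set depends on $d$ and $T$.

**Remark 2 (Comparison with DitD).** On the ball, with the barrier $-\log(1-\|x\|^2)$, DitD's Theorem 1 asserts regret $O(d\sqrt{T\log T})$. For fixed $d$ and $T\to\infty$, Thm. 2 rules this out.

The gap lies in that paper's Lemma 11 and Eq. (3). The factor in $[0.22,0.25]$ given by the mean value theorem varies with the round and the direction. It multiplies terms of both signs, so it cannot be divided out.

That derivation also carries $\min\{1,H\}$ in place of $H$. Even with an unbiased estimator it would give only $d^{3/2}\sqrt{T\log T}$ on a cube, where $\nu\ge d$. Our bounds involve neither $\nu$ nor $H$.

## 4 Efficient Case: A Polynomial-Time Algorithm for `Logit-DB`

The net used by *Chain-Duel* can have size exponential in $d$. Our second algorithm avoids it.

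**Algorithm description.** *Gauss-Duel* runs exponential weights on $\mathcal D$ from a narrow Gaussian prior and probes two independent samples. The prior costs no more than the usual entropy term. It also keeps every utility gap concentrated at scale $d^{-1/2}$, so a degree of order $\log(eT)/\log(ed)$ suffices. The pseudocode and proof are in App. C.

**Theorem 4 (Regret Analysis of *Gauss-Duel*).** *For every convex body $\mathcal D\subseteq\mathcal B_d$ and every $T\ge d^2$, Alg. 3 satisfies*

$$\mathrm{Reg}_T\le Cd\sqrt{T\log(eT/d^2)}\cdot\frac{\log(eT)}{\log(ed)} .$$

*Given a membership oracle for $\mathcal D$ and a ball of radius $r_0$ inside it, this bound is attained in time polynomial in $d$, $T$ and $1/r_0$.*

## 5 Conclusion

We found the worst-case minimax regret of `Logit-DB` for all dimensions and horizons. The factor $\sqrt N$, which comes from undoing the sigmoid, is bounded for polynomial horizons and grows to $\sqrt{\log T}$ for exponential ones.

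**Future Work.** We do not know whether a polynomial-time method attains the exact rate for superpolynomial horizons. Exact rates for individual decision sets, and for batched or ranking feedback, also remain open here.

# Supplementary

Elementary estimates (Lems. 13 and 14) and the quoted Facts 1–4 are collected in App. D.

## A Appendix for Sec. 3: Upper Bound

### A.1 *Chain-Duel*: Algorithm Pseudocode

**Algorithm 1: $\mathrm{Probe}_n(X,Y)$**

1. Let $\varphi_i=(2i-1)\pi/(2n)$. Draw $i\in\{1,\dots,2n\}$ with probability $\varpi_i=(2n\sin(\varphi_i/2))^{-2}$.
2. Play $x_t,y_t=\frac{X+Y}2\pm\frac{\sin\varphi_i}{16}(X-Y)$ and observe $o_t$.
3. Return $W=32n(-1)^{i+1}(o_t-\frac12)$.

**Net and partitions.** Let $\mathcal X\subseteq\mathcal D$ be a $(d/\sqrt T)$-net of size at most $(3\sqrt T/d)^d$, so that $\log|\mathcal X|\le2dL$. Let $K$ be the least integer with $K\ge2$ and $2^K\ge N$. Then $2^K\le8N$.

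For $2\le l<K$, take a $\frac12e^{-2^l\Lambda}$-net of $\mathcal B_d$ with at most $(6e^{2^l\Lambda})^d$ points, and partition $\mathcal X$ by nearest net point. For $2\le k<K$, let $\Pi_k$ be the common refinement of these partitions over $l\le k$. Its cells have diameter at most $e^{-2^k\Lambda}$. Let $\Pi_K$ consist of singletons. Since $L\le\tau\le2^K\Lambda$,

$$\log|\Pi_k|\le4d\min\{2^k\Lambda,L\}\qquad(2\le k\le K).\tag{1}$$

Fix a distribution $p_1$ on $\mathcal X$ that gives each cell of each $\Pi_k$ mass at least $2^{-k}/|\Pi_k|$. A mixture of uniform distributions on cell representatives does this.

**Views.** Put $\beta=d/\Lambda^2$. Given $X\in\mathcal X$, draw $G\sim\mathcal N(\sqrt\beta X,I)$ and set

$$Z_0=\text{constant},\qquad Z_1=G,\qquad Z_k=(G,\ \text{cell of }X\text{ in }\Pi_k)\quad(2\le k\le K).$$

Each view determines the preceding one. Write $q^k$ for the law of $Z_k$ when $X\sim q$.

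**Parameters.** The degrees are:

- $n_0=\lceil2\tau\rceil$;
- $n_1=\lceil4N\rceil$ if $\Lambda\ge10$, and $n_1=n_0$ otherwise;
- $n_k=\lceil2^{-k}N\rceil$ for $2\le k<K$.

For $0\le k<K$, take probabilities $\pi_k\propto2^{-k/2}$, so that $\pi_k\ge2^{-k/2}/4$. Set

$$\lambda_k=2^{-k/4}\sqrt{\frac{LN}T},\qquad \eta_k=\frac{\lambda_k\pi_k}{256n_k^2},\qquad D(q,p)=\sum_{k=0}^{K-1}\frac{\mathrm{KL}(q^{k+1}\|p^{k+1})}{\eta_k}.$$

Since $LN\le\tau^2\le1.5T$, we have $\eta_k\le1/200$.

**Algorithm 2: *Chain-Duel*.** For $t=1,\dots,T$:

1. Under $X\sim p_t$, define for $0\le k<K$
$$\Delta_k=\mathbf E[X|Z_{k+1}]-\mathbf E[X|Z_k],\qquad S_k=2\,\mathbf E\,\mathrm{Cov}(X|Z_k),\qquad B_k=\lambda_k\Delta_k^\top S_k^+\Delta_k .$$
Here $\Delta_k$ and $B_k$ are functions of the value of $Z_{k+1}$, defined by Bayes' formula.
2. Draw a level $k_t\sim\pi$, a point $X\sim p_t$ and its view $Z_{k_t}$. Draw $Y$ afresh from $p_t(\cdot\,|Z_{k_t})$.
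3. Set $U=X-Y$ and $W=\mathrm{Probe}_{n_{k_t}}(X,Y)$.
4. For every $k$, define the functions
$$\hat r_k=\frac{\mathbf 1(k_t=k)}{\pi_k}\,W\,U^\top S_k^+\Delta_k,\qquad r_k=\begin{cases}\min\{\hat r_k,1/\eta_k\}+2B_k&\text{where }B_k\le1,\\ 2&\text{where }B_k>1.\end{cases}$$
5. Set $p_{t+1}=\arg\max_q\big\{\sum_k\int r_k\,dq^{k+1}-D(q,p_t)\big\}$, over distributions $q$ on $\mathcal X$.

Every $p_t$ has full support, by induction. Indeed, the last term of $D$ equals $\mathrm{KL}(q\|p_t)/\eta_{K-1}$. Its derivative from a boundary point $q$ towards $p_t$ is $-\infty$, and the other terms are finite and convex. So the maximizer is not on the boundary.

### A.2 Key Lemmas for Thm. 1

**Lemma 5 (Gap Estimation).** *Let $X,Y\in\mathcal D$ and $a=\theta_t^\top(X-Y)$. Alg. 1 plays points of $\mathcal D$ with midpoint $(X+Y)/2$. Moreover $|W|=16n$, and $\mathbf E[W|X,Y]=a+\mathrm{err}_n(a)$ with $|\mathrm{err}_n(a)|\le4|a/4|^n$.*

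*Proof.* Only the last claim needs an argument. With $f(s)=\sigma(sa/8)-\frac12$,

$$\mathbf E[W|X,Y]=32n\sum_i(-1)^{i+1}\varpi_if(\sin\varphi_i).$$

Let $P$ be the degree-$n$ Taylor polynomial of $f$ at $0$. Fact 1 applied to $P(\sin\varphi)$ shows that $P$ contributes $32P'(0)=a$. By Lem. 14 and $|a|\le2$, the remainder contributes at most

$$32n|a/8|^{n+1}\le8n2^{-n}|a/4|^n\le4|a/4|^n.\qquad\square$$

**Lemma 6 (Degree versus Entropy).** *For every $0\le k<K$:*

*(a) Given $k_t=k$, the gap $a=\theta_t^\top U$ satisfies $\mathbf E_t\,\mathrm{err}_{n_k}(a)^2\le4/T^2$.*

*(b) For every $x\in\mathcal X$, the quantity $H_k=\mathrm{KL}(\delta_x^{k+1}\|p_1^{k+1})$ satisfies $n_k^2H_k\le C2^{-k}dLN$.*

*Proof.* (a) By Lem. 5 it suffices to show $\mathbf E_t|a/4|^{2n_k}\le e^{-2\tau}$. If $n_k=\lceil2\tau\rceil$, this follows from $|a/4|\le\frac12$. If $k\ge2$, it follows from $|a|\le e^{-2^k\Lambda}$.

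In the remaining case, $k=1$, $\Lambda\ge10$ and $4N\le n:=n_1\le6N$. Both $G-\sqrt\beta X$ and $G-\sqrt\beta Y$ are standard Gaussian vectors. The $2n$-th moment of a standard normal variable is at most $n^n$. Minkowski's inequality therefore gives $(\mathbf E_ta^{2n})^{1/(2n)}\le2\sqrt{n/\beta}$. Also

$$\frac n\beta\le\frac{6\tau\Lambda}d=\frac{6\Lambda}{e^\Lambda-e}\le e^{-\Lambda/2}.$$

Hence $\mathbf E_t|a/4|^{2n}\le e^{-n\Lambda/2}\le e^{-2\tau}$.

(b) Any two laws $\mathcal N(\sqrt\beta x,I)$ with $x\in\mathcal B_d$ have divergence at most $2\beta$. Convexity of KL gives $H_0\le2\beta$. Thus $n_0^2H_0\le18dN^2\le CdLN$ by Lem. 13.

For $k\ge1$, the chain rule, the same convexity bound and (1) give

$$H_k\le\log(2^{k+1}|\Pi_{k+1}|)+2\beta\le Cd\,2^k\min\{\Lambda,L\}.$$

Finally, $n_k\le C2^{-k}N$, and $N\min\{\Lambda,L\}\le12L$ by Lem. 13. $\square$

**Lemma 7 (Optimism and Stability).** *Let $\chi_k=1/(T^2\lambda_k)$. For $p_t^{k+1}$-almost every $z$,*

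$$\mathbf E_t\,r_k(z)\ge\theta_t^\top\Delta_k(z)-\chi_k.\tag{2}$$

*Moreover,*

$$\mathbf E_t\Big[\frac1{\eta_k}\log\int e^{\eta_kr_k}\,dp_t^{k+1}\Big]\le7\lambda_kd+\chi_k.\tag{3}$$

*Proof.* Given $k_t=k$, the second moment matrix of $U$ is $S_k$. The law of total covariance gives $\int\Delta_k\Delta_k^\top dp_t^{k+1}\preceq S_k$. So $\Delta_k$ lies in the range of $S_k$ almost everywhere, and $\int B_k\,dp_t^{k+1}\le\lambda_kd$.

Fix such a $z$, and drop $z$ and $k$ from the notation. Since $|W|=16n$, we have $\eta\,\mathbf E_t\hat r^2=B$. Lem. 6(a) and Cauchy–Schwarz give

$$|\mathbf E_t\hat r-\theta_t^\top\Delta|\le\frac2T\sqrt{B/\lambda}\le B+\chi .$$

Suppose $B\le1$. From $\hat r-\eta\hat r^2\le\min\{\hat r,1/\eta\}\le\hat r$ we get

$$\theta_t^\top\Delta-\chi\le\mathbf E_tr\le\theta_t^\top\Delta+3B+\chi,\qquad \eta\,\mathbf E_tr^2\le2B+8\eta B^2\le3B.$$

Suppose $B>1$. Then $r=2$ and $|\theta_t^\top\Delta|\le2$, so $\theta_t^\top\Delta\le r\le\theta_t^\top\Delta+4B$ and $\eta r^2\le B$.

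In both cases (2) holds, and $\mathbf E_t[r+\eta r^2]\le\theta_t^\top\Delta+7B+\chi$. Since $\eta r\le1.01$, we have $e^{\eta r}\le1+\eta r+\eta^2r^2$. Integrate over $z$, and use $\log(1+s)\le s$ and $\int\Delta_k\,dp_t^{k+1}=0$. This gives (3). $\square$

### A.3 Regret Analysis: Proof of Thm. 1

Fix $x\in\mathcal X$ and let $w_t$ be the mean of $p_t$. The function $D$ is the Bregman divergence of $q\mapsto D(q,p_1)$. First-order optimality of $p_{t+1}$ gives

$$\sum_k\int r_k\,d\delta_x^{k+1}\le D(\delta_x,p_t)-D(\delta_x,p_{t+1})+\sum_k\int r_k\,dp_{t+1}^{k+1}-D(p_{t+1},p_t).$$

Apply the Gibbs variational inequality at each level. The last two terms together are then at most $\sum_k\eta_k^{-1}\log\int e^{\eta_kr_k}dp_t^{k+1}$, which (3) controls.

On the left, $\delta_x^{k+1}\ll p_t^{k+1}$, and $\sum_k\Delta_k=x-w_t$ when $X=x$. By (2), the conditional expectation of the left side is at least $\theta_t^\top(x-w_t)-\sum_k\chi_k$. Summing over $t$,

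$$\mathbf E\sum_t\theta_t^\top(x-w_t)\le\sum_{k<K}\Big(\frac{H_k}{\eta_k}+7\lambda_kdT+\frac2{T\lambda_k}\Big).$$

By Lem. 6(b), the first two summands are each at most $C2^{-k/4}d\sqrt{TLN}$. The third summands total at most $C2^{K/4}/\sqrt{TLN}\le C$.

The played midpoint has conditional mean $w_t$. Replacing the best point of $\mathcal D$ by a nearest net point costs at most $d\sqrt T$. The theorem follows. $\square$

## B Appendix for Sec. 3: Lower Bound

### B.1 Key Lemmas for Thm. 2

Let $V=\{\pm m^{-1/2}\}^m$, and let $v^i$ denote $v\in V$ with coordinate $i$ flipped. The first lemma builds a random utility with mean $\mu v$. In duels of length about $r$, its signal is $n$ times weaker than that mean would suggest.

**Lemma 8 (Hiding the Mean).** *Let $m\ge1$, let $n\ge1$ be odd, and let $0<r\le4$. Put $M=1$ if $n=1$, and $M=(10^7(1+m/n)/r)^n$ otherwise. For $0<\mu\le1/(2M)$ there are laws $P_v$, $v\in V$, on $\frac12\mathcal B_m$ with mean $\mu v$ and the following property. For all $v\in V$, $u\in\mathbb R^m$ and $\alpha\in\mathbb R$, the numbers $F_v(u,\alpha)=\mathbf E_{\xi\sim P_v}\sigma(\alpha+\xi^\top u)$ satisfy*

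$$\sum_{i=1}^m(F_v-F_{v^i})^2\le\frac{C\mu^2}m\Big[\frac{r^2}{n^2}\max\Big\{1,\frac{\|u\|}r\Big\}^{4n}+M^2\alpha^2\Big].$$

*Proof.* For $n=1$, take $\xi=\mu v$ and use that $\sigma$ is Lipschitz. Now let $n\ge3$.

*Target polynomial.* Let $\mathsf T_n$ be the Chebyshev polynomial, and put

$$\mathsf P(s)=\pm\frac r{2n}\mathsf T_n\Big(\frac s{2r}\Big)=\sum_ka_ks^k,$$

with the sign chosen so that $a_1=\frac14$. This polynomial is odd. The absolute coefficients of $\mathsf T_n$ sum to at most $3^n$, and $|\mathsf T_n(x)|\le\max\{1,2|x|\}^n$. Hence

$$|a_k|\le\frac r{4n}3^nr^{-k},\qquad|\mathsf P(s)|\le\frac r{2n}\max\{1,|s|/r\}^n.\tag{4}$$

*A signed measure.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^m$. Write $\kappa_k=\mathbf E\omega_1^k$ and $\sigma_k=\sigma^{(k)}(0)/k!$. Define $y_k=a_k/(\sigma_k\kappa_{k+1})$ for odd $k\le n$, and $y_k=0$ for all other $0\le k<2n$. In particular $y_1=m$.

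Put $\zeta=1/1200$ and $p=2n-1$. Let $\sum_kc_{ik}s^k$ be the Lagrange basis polynomials for the nodes $s_i=-1+2i/p$, $0\le i\le p$. Then

$$\sum_{i,k}|c_{ik}|\le\sum_i\frac{2^p}{(2/p)^p\,i!\,(p-i)!}=\frac{(2p)^p}{p!}\le(2e)^{2n}.$$

Let $\Xi$ be the signed measure with mass $\sum_kc_{ik}y_k\zeta^{-k}$ at $\zeta s_i$. By Lagrange interpolation, $\int Z^k\,\Xi(dZ)=y_k$ for $0\le k<2n$.

Now use (4), Lem. 14, $r\zeta\le1$, and $\kappa_{k+1}\ge\kappa_{n+1}$ for odd $k\le n$. Since $3\pi(2e)^2<300$, the total variation norm satisfies

$$\|\Xi\|\le\frac r{n\,\kappa_{n+1}}\Big(\frac{300}{r\zeta}\Big)^n.\tag{5}$$

With $j=(n+1)/2$,

$$\kappa_{n+1}=\frac{1\cdot3\cdots n}{m(m+2)\cdots(m+n-1)}\ge\frac{j!}{(m+n)^j}\ge\big(6(1+m/n)\big)^{-n}.$$

Therefore $\|\Xi\|\le M$.

*The laws.* Let $P_v$ be the law of $\xi=Z\omega$, where $(Z,\omega)$ has distribution

$$\Big(\frac{|\Xi|(dZ)}{\|\Xi\|}+\mu\,(v^\top\omega)\,\Xi(dZ)\Big)\mathrm{Unif}(d\omega).$$

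This is a probability measure because $\mu\|\Xi\|\le1$ and the uniform law is centered. The mean of $\xi$ is $\mu y_1v/m=\mu v$.

*The signal.* The only part of $F_v$ that depends on $v$ is $\mu v^\top\Gamma(u,\alpha)$, where, for uniform $\omega$,

$$\Gamma(u,\alpha)=\int\mathbf E_\omega\big[\omega\,\sigma(\alpha+Z\omega^\top u)\big]\,\Xi(dZ).$$

Thus $\sum_i(F_v-F_{v^i})^2=4\mu^2\|\Gamma(u,\alpha)\|^2/m$. Also $\|\Gamma(u,\alpha)-\Gamma(u,0)\|\le M|\alpha|$.

Put $s=\|u\|$. By rotational symmetry, $\|\Gamma(u,0)\|$ is the absolute value of $\int\mathbf E_\omega[\omega_1\sigma(Zs\omega_1)]\,\Xi(dZ)$. Expand $\sigma$ to degree $2n-1$. The polynomial part contributes $\sum_k\sigma_k\kappa_{k+1}y_ks^k=\mathsf P(s)$. By Lem. 14, (5) and $\mathbf E|\omega_1|^{2n+1}\le\kappa_{n+1}$, the remainder is at most

$$\|\Xi\|(\zeta s)^{2n}\kappa_{n+1}\le\frac rn(300r\zeta)^n(s/r)^{2n}\le\frac rn(s/r)^{2n}.$$

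With (4) this gives $\|\Gamma(u,0)\|\le(2r/n)\max\{1,s/r\}^{2n}$, which proves the lemma. $\square$

Long duels can reveal $v$ quickly. The next lemma shows that this does not help if an affine penalty makes them expensive.

**Lemma 9 (One Phase).** *There is a universal $c_1>0$ with the following property. Let $z(x)$ be the first $m$ coordinates of $x\in\mathcal D$. Let $b\in\mathbb R^m$, $0<\rho\le\frac18$, and let $n$ be odd. Let $\Psi$ be an affine function, nonnegative on $\mathcal D$, such that*

$$\|z(x)-b\|\le16\rho\max\{1,\Psi(x)\}^{1/(4n)}\qquad(x\in\mathcal D).\tag{6}$$

*Take $M$ from Lem. 8 with $r=32\rho$. Suppose that $\varepsilon>0$ and the integer $T_0\ge1$ satisfy*

$$\varepsilon\le\frac{c_1nm}{\sqrt{T_0}},\qquad\varepsilon\|\nabla\Psi\|\le\frac12,\qquad\varepsilon\le\Big(\frac\rho{nM}\Big)^2.\tag{7}$$

*Put $\mu=\varepsilon/\rho$. Draw $v$ uniformly from $V$, then draw $\xi_t\sim P_v$ independently, and set $\theta_t=(\xi_t,0)-\varepsilon\nabla\Psi$. Then $\theta_t\in\mathcal B_d$. For $f_v(x)=\mu v^\top(z(x)-b)-\varepsilon\Psi(x)$, every learner satisfies*

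$$\mathbf E\sum_{t=1}^{T_0}f_v\Big(\frac{x_t+y_t}2\Big)\le\frac{\varepsilon T_0}4 .$$

Given $v$, the mean utility equals $f_v$ up to an additive constant.

*Proof.* By (7), $\mu\le1/(2M)$ and $\|\theta_t\|\le1$. Let $z_t$ and $\Psi_t$ be the values of $z$ and $\Psi$ at the played midpoint, and let $\bar\Psi=T_0^{-1}\mathbf E\sum_t\Psi_t$.

Given $v$, the past and the current pair, $o_t$ has mean $F_v(u_t,\alpha_t)$, where

$$u_t=z(x_t)-z(y_t),\qquad\alpha_t=\varepsilon(\Psi(y_t)-\Psi(x_t)).$$

By (6), $\max\{1,\|u_t\|/r\}^{4n}\le1+2\Psi_t$. By (7), $|\alpha_t|\le1$, so $\alpha_t^2\le2\varepsilon\Psi_t$. Lem. 8 and the last condition of (7) now give

$$\sum_i(F_v-F_{v^i})^2\le\frac{C\varepsilon^2}{mn^2}(1+\Psi_t).$$

Let $\mathbb P_v$ be the law of the transcript. All outcome probabilities lie in $[\sigma(-2),\sigma(2)]$. On this interval the Bernoulli divergence is at most ten times the squared difference. By the chain rule,

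$$\frac1m\sum_i\mathbf E_v\,\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^i})\le\frac{C\varepsilon^2T_0}{m^2n^2}(1+\bar\Psi)\le Cc_1^2(1+\bar\Psi).$$

If a uniform sign selects between two densities $p_+$ and $p_-$, its posterior mean has second moment

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_\pm\|p_\mp).$$

Apply this to each coordinate of $v$, conditionally on the others. By Jensen's inequality, $\hat v=\mathbf E[v\,|\,\text{transcript}]$ satisfies $\mathbf E\|\hat v\|^2\le Cc_1^2(1+\bar\Psi)$.

By (6), $\|z_t-b\|^2\le256\rho^2(1+\Psi_t)$. Cauchy–Schwarz then gives

$$\mu\,\mathbf E\sum_tv^\top(z_t-b)=\mu\,\mathbf E\sum_t\hat v^\top(z_t-b)\le Cc_1\varepsilon T_0(1+\bar\Psi).$$

Choose $c_1$ so that $Cc_1\le\frac14$, and subtract the penalty $\varepsilon T_0\bar\Psi$. $\square$

Next we build one convex body that supplies such penalties at $J$ scales.

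**Lemma 10 (The Hard Decision Set).** *Let $m=d-1\ge1$, $J\ge1$, let $n$ be odd, and put $\rho_j=4^{-j}/2$. There is a convex body $\mathcal D\subseteq\mathcal B_d$ with the following property. For any $v_1,\dots,v_J\in V$, write $b_j=\sum_{l\le j}\rho_lv_l$. There are affine functions $\Psi_1,\dots,\Psi_J$ and a point $x^*\in\mathcal D$ such that:*

*(a) $\Psi_j$ depends only on $v_1,\dots,v_{j-1}$, is nonnegative on $\mathcal D$, and has $\|\nabla\Psi_j\|\le e^{CnJ}$;*

*(b) $\Psi_j$ satisfies (6) with $b=b_{j-1}$ and $\rho=\rho_j$;*

*(c) $z(x^*)=b_J$, and $\Psi_j(x^*)\le1/100$ for all $j$.*

*Proof.* Let $Q=4^{4n}$ and $\mathcal G_l=(4\rho_l/\sqrt m)\mathbb Z^m$. These lattices increase with $l$, and $b_{l-1}\in\mathcal G_l$. Every point of $\mathbb R^m$ is within $2\rho_l$ of $\mathcal G_l$. Define

$$\ell_g(z)=2g^\top z-\|g\|^2,\qquad\phi(z)=\sum_{l=1}^JQ^{-l}\max_{g\in\mathcal G_l}\ell_g(z).$$

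The $l$-th maximum equals $\|z\|^2-\mathrm{dist}(z,\mathcal G_l)^2$. So $\phi$ is convex and $0\le\phi(z)\le\|z\|^2$. Set

$$\mathcal D=\{(z,h):\|z\|\le\tfrac12,\ \phi(z)\le h\le\tfrac12\},\qquad x^*=(b_J,\phi(b_J)),$$

$$\Psi_j(z,h)=\frac{Q^j}{\rho_j^2}\Big(h-\sum_{l=1}^JQ^{-l}\ell_{b_{\min\{l,j\}-1}}(z)\Big).$$

Since $\|b_j\|\le\frac16$, we have $x^*\in\mathcal D$ and $\|\nabla\Psi_j\|\le2Q^j\rho_j^{-2}$. On $\mathcal D$,

$$\Psi_j(z,h)\ge\sum_{l=1}^J\frac{Q^{j-l}}{\rho_j^2}\Big(\|z-b_{\min\{l,j\}-1}\|^2-\mathrm{dist}(z,\mathcal G_l)^2\Big),\tag{8}$$

with equality when $h=\phi(z)$. Every summand is nonnegative. This proves (a).

For (b), suppose $s=\|z-b_{j-1}\|>16\rho_j$. Since $s\le16\rho_1$, some $1\le l\le j$ has $4\rho_l<s\le16\rho_l$. As $\|b_{j-1}-b_{l-1}\|\le\frac43\rho_l$, we get $\|z-b_{l-1}\|\ge\frac83\rho_l$. The $l$-th summand of (8) is therefore at least

$$Q^{j-l}=(\rho_l/\rho_j)^{4n}\ge\big(s/(16\rho_j)\big)^{4n}.$$

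For (c), each coordinate of $b_J-b_{l-1}$ has magnitude at most $\frac43\rho_l/\sqrt m$. So $b_{l-1}$ is the point of $\mathcal G_l$ nearest to $b_J$, and the summands with $l\le j$ vanish at $x^*$. The others total at most $\frac{16}9/(Q-1)\le1/100$. $\square$

### B.2 Lower Bound Analysis: Proof of Thm. 2

**Step 1: Combining phases.** For odd $n$ and $1\le J\le T$, write

$$E(n,J)=n\big(J+\mathbf 1(n>1)\log(1+d/n)\big).$$

We claim that there is a universal $c_2\in(0,1]$ such that, for $d\ge2$,

$$E(n,J)\le c_2L+1\quad\Longrightarrow\quad\mathcal R(d,T)\ge c\,nd\sqrt{JT}.\tag{9}$$

Take the body of Lem. 10, $T_0=\lfloor T/J\rfloor$ and $\varepsilon=c_3nm\sqrt{J/T}$. The first condition of (7) holds if $c_3\le c_1$.

Let $M_j$ be the value of $M$ for $r=32\rho_j$. We have $\varepsilon\le2c_3n\sqrt J\,e^{-L/2}$. Hence, for a universal $C_1\ge1$ and all $j\le J$,

$$\varepsilon\max\big\{2\|\nabla\Psi_j\|,\ (nM_j/\rho_j)^2\big\}\le c_3\exp\big(C_1E(n,J)-L/2\big).$$

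With $c_2=1/(2C_1)$ and $c_3=\min\{c_1,e^{-C_1}\}$, all of (7) holds.

Draw $v_1,\dots,v_J$ independently and uniformly from $V$. In phase $j$, run the environment of Lem. 9 for $T_0$ rounds with $(v_j,b_{j-1},\rho_j,\Psi_j)$. Use $\theta_t=0$ in any remaining rounds. The whole sequence is drawn before play.

Let $f_j$ be the function $f_v$ of phase $j$. By Lem. 10(c),

$$f_j(x^*)\ge\varepsilon\Big(1-\frac13-\frac1{100}\Big)\ge\frac\varepsilon2 .$$

Condition on $v_1,\dots,v_{j-1}$ and on the earlier phases. By Lem. 9, the learner's expected total of $f_j$ in phase $j$ is at most $\varepsilon T_0/4$.

Given all the $v_l$, the comparator $x^*$ is fixed and $\xi_t$ is independent of $(x_t,y_t)$. The expected regret against $x^*$ is therefore at least $J\varepsilon T_0/4\ge\varepsilon T/8$. Some fixed sequence achieves at least this value, which proves (9).

With $J=1$, the same bound holds on $\mathcal B_d$ for every $d\ge1$. Apply Lem. 9 with $m=d$, $b=0$, $\rho=\frac18$ and $\Psi=0$, and compare with $x^*=\rho v$.

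**Step 2: Choosing $n$ and $J$.** Fix a universal $\vartheta\in(0,\frac18)$ with $16\vartheta(4+\log(1/\vartheta))\le c_2$.

If $N<3/\vartheta$, take $n=1$ and $J=\lceil c_2L\rceil\le T$. Then $E(n,J)\le c_2L+1$, $n\ge cN$ and $n^2J\ge cLN$.

If $N\ge3/\vartheta$, Lem. 13 gives $\tau\le4L+8\tau/N$, so $\tau\le8L$. Take an odd $n\in[\vartheta N,2\vartheta N]$ and $J=\lceil\Lambda\rceil\le T$. Since $1+d/n\le(\Lambda/\vartheta)e^\Lambda$,

$$E(n,J)\le2\vartheta N\Lambda\big(4+\log(1/\vartheta)\big)\le c_2L.$$

Again $n\ge cN$, and $n^2J\ge\vartheta^2N\tau\ge\vartheta^2LN$.

In both cases (9) gives the first bound of the theorem for $d\ge2$. The same $n$ with $J=1$ gives the bound for the ball. For $d=1$ we have $N\ge L/2$, so the bound for the ball implies the first bound. $\square$

## C Appendix for Sec. 4

### C.1 *Gauss-Duel*: Algorithm Pseudocode

Let $C_0$ be a large universal constant, and let $c_0$ be small in terms of $C_0$. In this appendix,

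$$n=\Big\lceil\frac{4\tau}{\log(ed)}\Big\rceil,\quad\beta=dn,\quad\gamma=\frac d{2\sqrt T},\quad R=C_0\tau T^{1/4},\quad\eta=\frac{c_0}n\sqrt{\frac LT}.$$

Since $\tau=L+2\log d$, we have $n\le13L$.

**Algorithm 3: *Gauss-Duel*.** For $t=1,\dots,T$:

1. Let $p_t(x)\propto\exp\big(\eta\sum_{s<t}g_s^\top x-\beta\|x\|^2/2\big)$ on $\mathcal D$.
2. With probability $\gamma$, draw $X,Y$ independently from $p_1$. Otherwise draw them independently from $p_t$. Put $U=X-Y$ and $S_t=\mathbf E_tUU^\top$.
3. Set $W=\mathrm{Probe}_n(X,Y)$ and $g_t=W\,S_t^{-1}U\,\mathbf 1(\|U\|_{S_t^{-1}}\le R)$.

Let $w_t$ and $\Sigma_t$ be the mean and covariance of $p_t$. Then $S_t\succeq\Sigma_t+2\gamma\Sigma_1$.

### C.2 Key Lemmas for Thm. 4

**Lemma 11 (Shrinking the Prior).** *For $y\in\mathcal D$ and $0<s\le1$, let $q_{y,s}$ be the law of $(1-s)y+sX$ with $X\sim p_1$. Then $q_{y,s}\le s^{-d}e^{2\beta(1-s)}p_1$. Moreover, $\|x-y\|_{S_t^{-1}}\le CT$ for all $x,y\in\mathcal D$.*

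*Proof.* The map $X\mapsto(1-s)y+sX$ has Jacobian $s^d$ and moves points by at most $2(1-s)$. The function $\log p_1$ is $\beta$-Lipschitz on $\mathcal D$. This gives the density bound.

For $s=1-1/(2\beta)$, the density ratio is at most $2e$. So for every vector $h$,

$$2e\,h^\top\Sigma_1h\ge\mathbf E_{X\sim q_{y,s}}\big(h^\top(X-w_1)\big)^2\ge\big(h^\top(y-w_1)\big)^2/(2\beta)^2 .$$

Hence $\|y-w_1\|_{\Sigma_1^{-1}}\le5\beta$, and $\|x-y\|_{S_t^{-1}}\le10\beta/\sqrt{2\gamma}\le CT$. $\square$

**Lemma 12 (Gradient Estimation).** *For every $t$,*

$$\|g_t\|_{S_t}\le16nR,\qquad\mathbf E_t\|g_t\|_{S_t}^2\le256n^2d,\qquad\|\mathbf E_tg_t-\theta_t\|_{S_t}\le C/T^2.$$

*Proof.* The first two bounds follow from $|W|=16n$ and $\mathbf E_t\|U\|_{S_t^{-1}}^2=d$.

Let $a=\theta_t^\top U$. Define $e_t=\mathrm{err}_n(a)$ if $\|U\|_{S_t^{-1}}\le R$, and $e_t=-a$ otherwise. Then $\mathbf E_tg_t-\theta_t=S_t^{-1}\mathbf E_t[Ue_t]$. By Cauchy–Schwarz, its $S_t$-norm is at most $(\mathbf E_te_t^2)^{1/2}$. We bound this in each of the two branches of Step 2.

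Fact 3 applies to every exponential tilt of $p_t$ and of $p_1$. It bounds the second derivative of the log-moment generating function, and so $\mathbf Ee^{sa}\le e^{s^2/\beta}$ for all real $s$. The usual subgaussian moment bound gives $\mathbf Ea^{2n}\le2\,n!\,(4/\beta)^n$. By Lem. 5,

$$\mathbf E\,\mathrm{err}_n(a)^2\le32(4d)^{-n}\le32e^{-4\tau}.$$

In each branch $U$ is log-concave, and $\mathbf E\|U\|_{S_t^{-1}}^2\le d/\gamma=2\sqrt T$. By Fact 2, truncation has probability at most $T^{-4}$ when $C_0$ is large. Since $|a|\le2$, we get $\mathbf E_te_t^2\le CT^{-4}$. $\square$

### C.3 Regret Analysis: Proof of Thm. 4

Let $x^*$ be the best point. Take $q=q_{x^*,s}$ with $s=d/\sqrt T$, and let $\bar x$ be its mean. By Lem. 11, $\mathrm{KL}(q\|p_1)\le dL/2+2\beta\le CdL$. Telescoping the normalizing constants and using the Gibbs variational inequality,

$$\eta\sum_tg_t^\top(\bar x-w_t)\le\mathrm{KL}(q\|p_1)+\sum_t\log\mathbf E_{X\sim p_t}e^{\eta g_t^\top(X-w_t)}.$$

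For fixed $g_t$, the exponent $A=\eta g_t^\top(X-w_t)$ is centered and log-concave. Its standard deviation is at most $16\eta nR\le16c_0C_0\tau^{3/2}T^{-1/4}$. Taking $c_0$ small makes this less than any prescribed constant. Fact 2 then gives

$$\log\mathbf Ee^A\le\mathbf E[A^2e^{|A|}]\le C\,\mathbf EA^2\le C\eta^2\|g_t\|_{S_t}^2 .$$

By Lems. 11 and 12, replacing $\mathbf E_tg_t$ by $\theta_t$ costs at most $C/T$ per round. Replacing $\bar x$ by $x^*$ costs at most $2d\sqrt T$ in total. Sampling from $p_1$ costs at most $2\gamma T$. Therefore

$$\mathrm{Reg}_T\le\frac{CdL}\eta+C\eta n^2dT+Cd\sqrt T\le Cnd\sqrt{TL}.$$

Since $n\le5\tau/\log(ed)$, this is the stated bound.

**Running time.** By Lem. 11, $\|U\|_{S_t^{-1}}\le CT$. By Chebyshev's inequality, polynomially many simulated copies of $U$ give an empirical matrix $\hat S_t$ with $\|S_t^{-1/2}\hat S_tS_t^{-1/2}-I\|\le T^{-4}/2$, except with probability $T^{-2}$. These copies use no duels.

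Using $\hat S_t$ in Step 3 changes the norms by constant factors and adds at most $CnRT^{-4}\le CT^{-2}$ to the bias. So Lem. 12 holds with other constants.

Lem. 11 also gives $S_t\succeq c(r_0/T)^2I$. Hence $\log p_t$ has Lipschitz constant polynomial in $T$ and $1/r_0$. By Fact 4, all samples can be drawn in polynomial time with combined total variation error $1/T$. Coupling with a run in which neither approximation fails changes the regret by $O(1)$. $\square$

## D Some Useful Results

**Lemma 13 (Parameters).** *For $T\ge d^2$ we have $\tau\le4L+8\Lambda$, $N\min\{L,\Lambda\}\le12L$, and $\frac12\le N\le12L$.*

*Proof.* We have $\tau=L+2\log d\le L+2\Lambda+2\log\tau$ and $2\log\tau\le3\tau/4$. This gives the first claim. It implies $\tau\le12\max\{L,\Lambda\}$, which is the second. The third follows from $L,\Lambda\ge1$ and $\Lambda\le\log(e+d)\le2\tau$. $\square$

**Lemma 14 (Sigmoid).** *For all real $a$ and all $k\ge0$, $|\sigma^{(k)}(a)|\le k!$. For odd $k$, $|\sigma^{(k)}(0)|/k!\ge2\pi^{-k-1}$.*

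*Proof.* On the strip $|\mathrm{Im}\,z|\le\pi/2$ we have $\mathrm{Re}\,e^{-z}\ge0$, so $|\sigma(z)|\le1$. Cauchy's estimate gives the first claim. The partial fraction expansion

$$\sigma(a)-\frac12=\sum_{j\ge0}\frac{2a}{a^2+(2j+1)^2\pi^2}$$

shows that $|\sigma^{(k)}(0)|/k!=2\sum_{j\ge0}((2j+1)\pi)^{-k-1}$ for odd $k$. $\square$

**Fact 1 (Riesz, 1914).** The weights $\varpi_i$ of Alg. 1 sum to one. Every trigonometric polynomial $F$ of degree at most $n$ satisfies $F'(0)=n\sum_{i=1}^{2n}(-1)^{i+1}\varpi_iF(\varphi_i)$.

**Fact 2 (Borell, 1974).** For a log-concave random vector $U$, a seminorm $|\cdot|$ and $s>0$, we have $\Pr\big(|U|>s(\mathbf E|U|^2)^{1/2}\big)\le Ce^{-cs}$.

**Fact 3 (Brascamp and Lieb, 1976).** A density proportional to $\exp(g^\top x-\beta\|x\|^2/2)$ on a convex body has covariance at most $I/\beta$.

**Fact 4 (Lovász and Vempala, 2006).** Let $\mathcal D\subseteq\mathcal B_d$ be a convex body given by a membership oracle and an inscribed ball of radius $r_0$. Let $f$ be a concave $A$-Lipschitz function that can be evaluated. One can sample within total variation $\epsilon$ of the density proportional to $e^f$ on $\mathcal D$ in time polynomial in $d$, $A$, $1/r_0$ and $1/\epsilon$.
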